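# AN INVERSE-SQUARE LAW FOR UNIFORMLY ACCURATE PURSUIT LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pursuit automaton locks into an action because that action has had the highest running average reward for long enough. Both the convergence theorems and the reported speeds of such automata rely on a parameter chosen to suit the environment. We ask how fast they can be when one setting must give error probability at most δ in **every** stationary Bernoulli environment with a unique best action.

For a fixed number of actions and small δ, we answer this up to constant factors. Let $T_h$ be the largest mean convergence time over environments in which the best reward probability exceeds all others by at least $2^{-h}$. The attainable bounds on $T_h$ are characterized by $\sum_h 2^h/\sqrt{T_h}=O(\delta)$. In each fixed environment the optimal mean time has order $\delta^{-2}$, whereas unrestricted algorithms need only order $\log(1/\delta)$.

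The lower bounds allow any rule for selecting actions, provided that convergence is decided from the history of the leading actions. They cover continuous and discretized pursuit, of both the reward-penalty and the reward-inaction type. They are attained by an automaton with the coarsest possible discretization.

## I. INTRODUCTION

A learning automaton repeatedly chooses an action, is rewarded or penalized at random, and tries to settle on the action that is rewarded most often. It is judged by its accuracy and by the number of iterations it takes to settle. The Pursuit Algorithm of Thathachar and Sastry [16] keeps a running estimate of each reward probability and moves its action probabilities towards the *leader*, the action with the highest estimate. Oommen and Lanctôt [12] made these moves discrete, and in their experiments this saved up to about half of the iterations.

Those experiments were *tuned*: in each environment the parameter was searched for the fastest value that made no errors. The theory has the same order of quantifiers. It says that for each environment some parameter gives the desired accuracy (see [12, 13], the gap identified by Martin and Tilak [10], and the later proof in [18]). A user who does not know the environment needs one parameter that works everywhere. Ge [5] proposed a parameter-free automaton for this reason, but it uses posterior probabilities in place of pursuit.

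This paper determines what such a guarantee costs within the pursuit family. There are $r$ actions, the rewards are Bernoulli, and the error must be at most δ in every environment with a unique best action. Write $g$ for the difference between the two highest reward probabilities.

1. Every pursuit automaton with this guarantee takes mean time of order at least $\delta^{-2}$ in every fixed environment, however easy (Theorem 2).
2. For fixed $r$ and small δ, one summability condition characterizes, up to constants, the attainable worst-case times as a function of $g$ (Theorems 1 and 3). As $g\to0$, time $(\delta g)^{-2}\log^{2+\eta}(1/g)$ is attainable for every $\eta>0$, and is not attainable for $\eta=0$.
3. Suppose that the automaton updates at every instant and also selects its actions from the history of leaders alone. Then the optimal time in the environment $(1,0,\ldots,0)$ has order $r/\delta^2$. For two actions it is asymptotic to $1/(2\pi\delta^2)$ (Theorems 4 and 5).

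Unrestricted algorithms behave very differently. Their mean time in a fixed environment is $O(\log(1/\delta))$ [4], and not knowing $g$ costs them only a factor $\log\log(1/g)$ [3, 6]. Pursuit is exponentially worse in both respects.

The closest earlier work is that of Maran et al. [9], whose learner sees only the ranking of the running averages. They study regret rather than stopping, and show that logarithmic regret is impossible. Our lower bounds exploit the same obstacle: an easy environment and a nearly tied one can produce the same unchanging ranking. The martingale of Lemma 4 is a Bernoulli counterpart of the one used by Robbins and Siegmund [14] for two normal populations under adaptive allocation. Lemmas 1 and 5 use classical reflection and ballot arguments [15].

### I.1 Fundamentals

The actions are $1,\ldots,r$, with $r\ge2$. An environment is a vector $D=(d_1,\ldots,d_r)\in[0,1]^r$ of reward probabilities. It is *proper* if it has a unique best action $b$, and its *gap* is then $g(D)=d_b-\max_{j\ne b}d_j$.

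The $k$th play of action $i$ returns $X_i(k)\in\{0,1\}$, which has mean $d_i$. We call this sequence the *tape* of $i$, and write $\bar X_i(k)$ for the average of its first $k$ entries. All tape entries are independent. All of the automaton's own randomness is contained in an independent seed ω.

Each action is played once at the start. For $t\ge r$, let $Z_i(t)$ and $W_i(t)$ count the plays and rewards of action $i$ up to time $t$. The running estimate is $d_i'(t)=W_i(t)/Z_i(t)$. Let $M(t)$ be the set of actions with the highest estimate, and put $M(r-1)=M(r)$. If $M(t)=\{j\}$, we call $j$ the *sole leader*.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We use the maximal form of Hoeffding's inequality,

$$\Pr\{\bar X_i(k)-d_i\ge y\text{ for some }k\ge L\}\le e^{-2Ly^2},\tag{1}$$

and its mirror image. For variables in $[-1,1]$ the bound is $e^{-Ly^2/2}$.

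Since $\bar X_i(k)$ is a reverse martingale, Doob's inequality gives, for $d_j<\theta<d_b$,

$$\Pr\{\bar X_j(k)<\theta\ \ \forall k\}\ge1-\frac{d_j}{\theta},\qquad \Pr\{\bar X_b(k)>\theta\ \ \forall k\}\ge\frac{d_b-\theta}{1-\theta}.\tag{2}$$

Hence in every proper environment

$$\lambda(D):=\Pr\{\bar X_b(k)>\bar X_j(k')\text{ for all }j\ne b\text{ and all }k,k'\}>0.$$

On this event $b$ is always the sole leader, however the actions are selected. Note that $\lambda(1,0,\ldots,0)=1$.

### I.2 Learning Criteria

An absorbing automaton commits to one action at a stopping time τ. We regard all processes as frozen after τ.

The automaton is **δ-accurate** if, in every proper environment, $\tau<\infty$ almost surely and the chosen action is $b$ with probability at least $1-\delta$. It is **δ-accurate down to ε** if this is required only of proper environments with $g(D)\ge\varepsilon$.

Its speed is described by the sequence

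$$T_h=\sup\{E_D[\tau]:\ g(D)\ge2^{-h}\},\qquad h=0,1,2,\ldots$$

## II. PURSUIT AUTOMATA

Some instants $t\ge r$ are designated as *update instants*. The designation may depend on everything observed so far, but every rewarded instant after time $r$ must be included. At an update instant $t$, the pair $(M(t-1),M(t))$ is appended to a list called the *record*.

**Definition.** A **pursuit automaton** is one that is absorbed only at update instants, and whose decision whether and where to be absorbed is a function of the record and the seed. Its actions may be selected by any rule that depends on the past and the seed. A pursuit automaton is **strict** if every instant $t\ge r$ is an update instant and its actions are also functions of the record and the seed.

In a continuous pursuit algorithm, the action probability vector moves a fraction of the way towards the leader's unit vector. In a discretized one, each other action loses a fixed step and the leader gains the total. In both cases the vector is a function of the record and of the seed used to break ties. Convergence is declared when a component reaches a threshold. These are therefore pursuit automata, for any schedule of step sizes and any threshold.

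The reward-penalty versions [10, 11, 13] are strict. The reward-inaction versions, which are Pursuit Algorithm 1 and $DPL_{RI}$ of [12], use the rewarded instants as their update instants. A fixed number of preliminary plays is accommodated by designating those instants as well.

The definition excludes schemes whose convergence depends on the numerical values of the estimates. It also excludes schemes that replace running averages by optimistic or perturbed estimates.

## III. THE SINGLE-STEP DISCRETIZED PURSUIT AUTOMATON

At resolution one, the automaton of [12] passes from the uniform vector to a unit vector in a single step. Our automaton also takes a single step, but it first waits for a time that depends on when the present leader took over. It needs only integer counters and no random numbers.

**ALGORITHM Single-Step Discretized Pursuit (SDP)**

The parameters are integers $m_h\ge2\cdot4^h$, for $h\ge0$. Repeat the following for $k=1,2,\ldots$

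**Step 1:** Play every action once. Call this cycle $k$.

**Step 2:** If the lead is shared, go to the next cycle. Otherwise let $j$ be the sole leader. If $k=1$, or if $j$ was not the sole leader after cycle $k-1$, set $h$ to the least nonnegative integer with $4^h\ge k$.

**Step 3:** If $k=m_h$, be absorbed in $j$.

**END ALGORITHM Single-Step Discretized Pursuit**

SDP is a strict pursuit automaton.

## IV. PROOF OF CONVERGENCE

We must bound the probability that a wrong action leads from cycle $L$ to cycle $m$. We first compare two actions with given totals. For $1\le u\le m$, put $s(u)=\sqrt{\min(u,\,m+1-u)}$.

**Lemma 1**

Let $1\le L\le m/2$ and $0\le w<w'\le m$ be integers. Take two independent, uniformly random binary words of length $m$, with $w'$ and $w$ ones respectively. Let $S(k)$ be the first word's count of ones minus the second's, over the first $k$ places. Then

$$\Pr\{S(k)>0\text{ for }L\le k\le m\}=E[\operatorname{sign}S(L)]\le C\sqrt{\frac Lm}\sum_{u=w+1}^{w'}\frac1{s(u)}.\tag{3}$$

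**Proof:**

If $S$ vanishes somewhere in $[L,m]$, exchange the prefixes of the two words up to the first such zero. This involution preserves both totals and reverses the sign of $S(L)$. Such pairs of words therefore contribute nothing to $E[\operatorname{sign}S(L)]$. For all other pairs $S$ is positive throughout $[L,m]$, because its steps lie in $\{-1,0,1\}$ and $S(m)>0$. This proves the equality.

Build the first word by inserting ones in a random order of places. Let $H_u$ be the number of ones in the first $L$ places after $u$ insertions. Let $H'$ be the number of ones in the first $L$ places of the second word, and put $f(u)=E[\operatorname{sign}(H_u-H')]$. By symmetry $f(w)=0$, and we must bound $f(w')$.

The $u$th insertion falls in the first $L$ places with probability $L/m$. It then raises the sign by one if $H_{u-1}-H'\in\{-1,0\}$, and otherwise leaves the sign unchanged. Hence

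$$f(u)-f(u-1)\le 2(L/m)\,a_u,$$

where $a_u$ is the largest atom of the hypergeometric law for $L-1$ draws from $m-1$ items, of which $u-1$ are ones.

It remains to show that $a_u\le C\sqrt{m/L}/s(u)$. This is trivial if $L=1$ or $u\in\{1,m\}$. Otherwise the variance of that law is

$$v=\frac{(L-1)(u-1)(m-u)(m-L)}{(m-1)^2(m-2)}\ge\frac{L\,s(u)^2}{32m}.$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [17]. Its characteristic function at $x$ thus has modulus at most $e^{-v(1-\cos x)}$, and Fourier inversion gives $a_u\le C/\sqrt v$. ●●●

The next bound depends neither on the environment nor on the number of actions.

**Lemma 2**

Play all actions in cycles in a proper environment, and let $1\le L\le m/2$. The probability that some $j\ne b$ is the sole leader after each of the cycles $L,\ldots,m$ is at most $C\sqrt{L/m}$.

**Proof:**

Let $W$ be binomial with parameters $(m,d)$, and let $1\le u\le m$. We claim that

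$$\begin{aligned}\Pr\{W\ge u\}&\le4s(u)\Pr\{W=u\}&&\text{if }u\ge md,\\ \Pr\{W<u\}&\le4s(u)\Pr\{W=u-1\}&&\text{if }u<md.\end{aligned}\tag{4}$$

The first line is trivial if $u=m$ or $d=0$. Otherwise $d/(1-d)\le u/(m-u)$, so for $0\le i\le m-u$,

$$\frac{\Pr\{W=u+i+1\}}{\Pr\{W=u+i\}}\le\frac{m-u-i}{m-u}\cdot\frac{u}{u+i+1}.$$

This ratio is always at most 1, and is at most $1-1/(2s(u))$ when $i\ge s(u)$. Summing proves the first line. The second follows by applying the first to $m-W$.

Now condition on the totals $W_1,\ldots,W_r$ after $m$ cycles. The first $m$ entries of the tapes become independent uniform words. If the final sole leader is $j\ne b$, apply Lemma 1 to $j$ and a runner-up. After averaging over the totals, the probability in question is at most

$$C\sqrt{\frac Lm}\ \sum_{u=1}^m\frac1{s(u)}\sum_{j\ne b}\Pr\{W_j\ge u,\ W_i<u\text{ for all }i\ne j\}.$$

For $u<md_b$ the inner sum is at most $\Pr\{W_b<u\}$. By (4), these values of $u$ contribute at most 4 to the double sum.

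For $u\ge md_b$ we have $u\ge md_j$ for every $j$. By independence and (4), these values contribute at most

$$4\sum_u\sum_j\Pr\{W_j=u,\ W_i<u\text{ for all }i\ne j\}\le4.$$

This proves the lemma. ●●●

**Theorem 1**

Let $0<\delta<1$, and let $\varphi_0,\varphi_1,\ldots$ be positive numbers with

$$\sum_{h\ge0}\frac{2^h}{\sqrt{\varphi_h}}\le\delta.\tag{5}$$

The parameters of SDP can be chosen, with $m_h\le C\varphi_h$, so that it is δ-accurate and, for every proper $D$ and every $h$,

$$E_D[\tau]\le C\,r\,\varphi_h\Big(1+\frac{\log r}{4^h g(D)^2}\Big)^2.\tag{6}$$

In particular, $T_h\le C\,r(\log r)^2\varphi_h$ for every $h$.

**Proof:**

If SDP is absorbed wrongly with index $h$, a wrong action was the sole leader after each of the cycles $4^h,\ldots,m_h$. By Lemma 2,

$$\Pr\{\text{error}\}\le C\sum_h 2^h/\sqrt{m_h}.\tag{7}$$

Put $\delta_h=\sum_k2^{-|h-k|}\,2^k/\sqrt{\varphi_k}$. Then

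$$2^h/\sqrt{\varphi_h}\le\delta_h\le\delta,\qquad \sum_h\delta_h\le3\delta,\qquad \tfrac12\le\delta_{h+1}/\delta_h\le2.$$

Take $m_h=\lceil C_14^h/\delta_h^2\rceil$, with $C_1\ge2$ large enough that (7) is at most δ. Then $m_h\le C\varphi_h$. Before rounding, successive parameters have ratio between 1 and 16.

Imagine the cycles continued for ever. Let $U$ be the last cycle after which $b$ is not the sole leader, or 0 if there is none. Applying (1) to the differences of the tapes gives

$$\Pr\{U\ge k\}\le r\,e^{-kg(D)^2/2}.$$

So $U$ is almost surely finite, and $E[(U+1)^2]\le C(\log r)^2/g(D)^4$.

Let $h'$ be the least nonnegative integer with $4^{h'}\ge U+1$. Absorption occurs by cycle $m_{h'}$. For every $h$, therefore,

$$\tau\le r\,m_{h'}\le C\,r\,m_h\big(1+4^{-h}(U+1)\big)^2.$$

Taking expectations proves (6). ●●●

For example, fix $\eta>0$ and take $\varphi_h=C_\eta4^h(h+1)^{2+\eta}/\delta^2$. With $x=(\log r)/g(D)^2$, a single automaton then satisfies

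$$E_D[\tau]\le C'_\eta\,\frac{r\,x\,\log^{2+\eta}(2+x)}{\delta^2}\quad\text{in every proper }D.\tag{8}$$

## V. PROOF OF OPTIMALITY

Throughout this section we fix a δ-accurate pursuit automaton, which need not be strict. Write $D(x,y)=(x,y,0,\ldots,0)$. Let $Q$ be the law of a run in the tied environment $D(p,p)$, where $p$ is uniform on $(0,1)$. The history at time $t$ consists of the seed and of all actions and responses up to $t$.

**Lemma 3**

$Q\{\tau<\infty\}\le2\delta$. Moreover, $Q$-almost surely, either $\tau<\infty$ or infinitely many rewards occur.

**Proof:**

The probability in $D(x,y)$ of absorption by time $t$ in an action other than 2 is continuous in $(x,y)$. It is at most δ when $y>x$, and hence also when $x=y\in(0,1)$. The same holds with actions 1 and 2 exchanged. Adding the two bounds and letting $t\to\infty$ proves the first claim.

Consider the event that $\tau=\infty$ and actions 1 and 2 are played at most $k$ times. It depends only on the seed and on $k$ entries of each of their tapes. It is null in the proper environment $D(p,p/2)$, and so it is null in $D(p,p)$. Thus if $\tau=\infty$, one of these two actions is played infinitely often, and it yields infinitely many rewards. ●●●

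We next show that under $Q$ no selection rule can reliably overturn a lead. We measure the lead of action 1 by

$$Y(t)=\frac{Z_1Z_2}{Z_1+Z_2}\,(d_1'-d_2')=W_1-Z_1\frac{W_1+W_2}{Z_1+Z_2}.$$

In the environments $D(x,y)$, action 1 is the sole leader whenever $Y>0$.

**Lemma 4**

(a) Under $Q$ there is a martingale $V$, with increments bounded by 1 in absolute value, such that $|V-Y|\le1$.

(b) Let $\sigma\ge r$ be a stopping time, let $K$ be an integer, and let $4\le y\le\sqrt K$. Let ρ be the earlier of τ and the time of the $K$th reward after σ. Given a history with $\sigma<\tau$ and $Y(\sigma)\ge y$, the conditional $Q$-probability that $Y>0$ throughout $[\sigma,\rho]$ is at least $y/(8\sqrt K)$.

**Proof:**

(a) Put $Z=Z_1+Z_2$. Given the history, a play of action 1 or 2 is rewarded with probability $\hat p=(W_1+W_2+1)/(Z+2)$. Let $V=W_1-Z_1\hat p$. Since $\hat p$ differs from $(W_1+W_2)/Z$ by at most $1/(Z+2)$, we have $|V-Y|\le1$.

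If the next response is $X$, the increment of $V$ is

$$\frac{Z_2+2}{Z+3}(X-\hat p)\ \text{ for action 1},\qquad -\frac{Z_1}{Z+3}(X-\hat p)\ \text{ for action 2},$$

and zero for any other action. This proves (a). It also shows that the conditional variance of an increment is at most the conditional probability of a reward at that instant.

(b) By Lemma 3, ρ is almost surely finite. Put $N=V-1$. Then $N(\sigma)\ge y-2\ge y/2$, and $N>0$ implies $Y>0$.

Let ρ′ be the first time from σ onwards at which $N\le0$, or $N\ge2\sqrt K$, or ρ is reached. All probabilities below are conditional on the history at σ. If $N(\sigma)<2\sqrt K$, then $N(\rho')\le3\sqrt K$, and optional stopping gives

$$Q\{N(\rho')>0\}\ge\frac{y}{6\sqrt K}.$$

If $N(\sigma)\ge2\sqrt K$, this inequality is trivial.

When $N(\rho')>0$, either $\rho'=\rho$ or $N(\rho')\ge2\sqrt K$. At most $K$ rewards occur between ρ′ and ρ, so the conditional variances over that interval have expected sum at most $K$. By Kolmogorov's inequality, $N$ falls by $2\sqrt K$ in that interval with conditional probability at most $1/4$. The required probability is therefore at least $\frac34\cdot y/(6\sqrt K)$. ●●●

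**Theorem 2**

For every δ-accurate pursuit automaton and every proper environment $D$,

$$\Pr{}_D\{\tau\ge c\,\delta^{-2}\}\ge\lambda(D)/2.$$

Together with (8), this shows that the optimal mean time in each fixed proper environment has order $\delta^{-2}$ as $\delta\to0$.

**Proof:**

Label the actions so that $b=1$. Let $\kappa(\omega)$ be the number of updates after which the automaton is absorbed if every set in its record is $\{1\}$. This number, possibly infinite, depends on the seed alone.

Under $Q$, let $F$ be the event that both of the following hold:

- Tape 1 begins with 32 ones, and $\bar X_1(k)\ge1/4$ for all $k$.
- Tape 2 begins with 32 zeros, and $\bar X_2(k)\le3/4$ for all $k$.

Applying (2) to the remainders of the tapes, for $p\in[0.4,0.6]$, gives $Q(F)\ge c$. The event $F$ is independent of the seed.

Let σ be the first time at which $\min(Z_1,Z_2)=32$. On $F$, up to time σ, either $d_1'=1$ or $d_2'=0$. Hence $d_1'-d_2'\ge1/4$ up to that time, and $Y(\sigma)\ge4$ if σ is finite.

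Fix an integer $K\ge16$. On $F\cap\{\kappa\le K\}$ the time $\min(\sigma,\tau)$ is finite, because otherwise Lemma 3 would supply infinitely many updates, all showing $\{1\}$. So with $Q$-probability at least $c\Pr\{\kappa\le K\}$, one of two things happens:

- The automaton is absorbed by time σ.
- It reaches σ with $\kappa\le K$, with $Y(\sigma)\ge4$, and with only $\{1\}$ in its record.

The second event is determined by the history at σ. On it, the event of Lemma 4(b) forces absorption, since each reward produces an update. By Lemma 3,

$$2\delta\ge Q\{\tau<\infty\}\ge c\Pr\{\kappa\le K\}/\sqrt K.$$

For small δ it follows that $\kappa\ge c\delta^{-2}$ with probability at least $1/2$. In $D$, the event defining $\lambda(D)$ is independent of the seed, and $\tau\ge\kappa$ on that event. For δ bounded away from zero the claim is trivial. ●●●

We now prove the converse of Theorem 1. To be fast at gap $2^{-h}$, the automaton must trust leads that begin after about $4^h$ plays. In a tied environment such leads also arise by chance, and the resulting errors at different scales add up.

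**Theorem 3**

There is an absolute $\delta_0>0$ such that every δ-accurate pursuit automaton with $\delta\le\delta_0$ satisfies

$$\sum_{h\ge0}\frac{2^h}{\sqrt{T_h}}\le C\delta.\tag{9}$$

**Proof:**

Let $L_h=32\cdot4^h$, and let $\sigma_h$ be the first time at which $\min(Z_1,Z_2)=L_h$. Fix $h\ge4$ with $T_h<\infty$. Put $g=2^{-h}$ and $K=\lceil10T_h\rceil$.

Let $P$ be the law of a run in $D(p+g,p)$, where $p$ is uniform on $[0.4,0.5]$. Let $G$ be the event that $|\bar X_i(k)-d_i|\le g/4$ for $i=1,2$ and all $k\ge L_h$. By (1), $P(G)\ge1-4e^{-4}>0.9$.

*Step 1: passing to the tied environment.* Let $A$ be an event on which $\min(\sigma_h,\tau)$ is finite, and which is determined by the history at that time. We claim that

$$P(A\cap G)\le C\,Q(A).\tag{10}$$

At that time $Z_1\le L_h$ or $Z_2\le L_h$. The part of $A$ with $Z_2\le L_h$ involves only the first $L_h$ entries of tape 2. On $G$, the likelihood of those entries under $p$ is at most $\exp(CL_hg^2)\le C$ times their likelihood under $p+g$. This part of $A\cap G$ thus has probability at most $C\Pr_{D(p+g,p+g)}(A)$. Likewise, the part with $Z_1\le L_h$ has probability at most $C\Pr_{D(p,p)}(A)$. Integrating over $p$ proves (10).

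*Step 2: the automaton must be ready to stop.* By Markov's inequality, $P\{\tau>K\}\le0.1$. By (10) and Lemma 3, the probability of $G$ together with absorption by time $\sigma_h$ is at most $C\delta$. This is at most 0.1 if $\delta_0$ is small. Hence

$$P(G\cap\{\sigma_h<\tau\le K\})\ge0.7.\tag{11}$$

In particular $K\ge2L_h$, so $8\cdot2^h\le\sqrt K$.

Let $E_h$ be the event that the following three conditions hold:

- $\sigma_h<\tau$.
- $Y(\sigma_h)\ge8\cdot2^h$.
- The automaton would be absorbed within $K$ updates after $\sigma_h$ if all further sets in its record were $\{1\}$.

By the definition of a pursuit automaton, $E_h$ is determined by the history at $\sigma_h$.

On $G$ we have $d_1'-d_2'\ge g/2$ from $\sigma_h$ onwards, and so $Y(\sigma_h)\ge L_hg/4=8\cdot2^h$. The event in (11) therefore implies $E_h$. By (10), $Q(E_h)\ge c_0$ for an absolute constant $c_0>0$.

*Step 3: the lead is often recent.* For an integer $1\le a\le h$, let $B_h$ be the event that $\sigma_h<\infty$ and $Y>0$ throughout $[\sigma_{h-a},\sigma_h]$. When $\sigma_{h-a}$ is finite,

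$$|Y(\sigma_{h-a})|\le L_{h-a}\sum_{i=1}^2\ \sup_{k\ge L_{h-a}}|\bar X_i(k)-p|.$$

By (1), the right side has $Q$-expectation at most $C2^{h-a}$.

On the event $Y(\sigma_{h-a})>0$, start $V+2$ at time $\sigma_{h-a}$ and stop it when $Y$ first fails to be positive. By Lemma 4(a), this is a nonnegative martingale. On $E_h\cap B_h$ it reaches $8\cdot2^h$. The maximal inequality gives

$$Q(E_h\cap B_h)\le\frac{C2^{h-a}+3}{8\cdot2^h}\le C2^{-a}.$$

Fix an absolute $a\ge4$ that makes this at most $c_0/2$. Then $Q(E_h\setminus B_h)\ge c_0/2$ whenever $h\ge a$.

*Step 4: adding the scales.* Define

$$A_h=(E_h\setminus B_h)\cap\{\tau<\infty,\ Y>0\text{ throughout }[\sigma_h,\tau]\}.$$

On $E_h$, the event of Lemma 4(b) forces absorption by time ρ. Taking $y=8\cdot2^h$ in that lemma gives

$$Q(A_h)\ge c\,2^h/\sqrt{T_h}.$$

If $h'\ge h+a$, then $A_h\cap E_{h'}\subseteq B_{h'}$, so $A_h$ and $A_{h'}$ are disjoint. Each run thus belongs to at most $a$ of these events, and each of them implies absorption. By Lemma 3, their probabilities sum to at most $2a\delta$.

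This bounds the terms of (9) with $h\ge a$, since terms with $T_h=\infty$ vanish. For the $a$ remaining terms, Theorem 2 applied to $(1,0,\ldots,0)$ gives $T_h\ge T_0\ge c\delta^{-2}$. ●●●

For fixed $r$, conditions (5) and (9) agree up to a constant. Since $\sum1/(h\log h)$ diverges, (9) forces $T_h\ge4^h(h\log h)^2$ for infinitely many $h$. Hence η cannot be set to zero in (8).

The bound on the terms with $h\ge a$ also holds if the record contains the complete ranking of the estimates, as it does in generalized pursuit [1]. Add the condition $d_2'(\sigma_h)>0$ to $E_h$, which holds on $G$. The ranking then stays constant for as long as $Y>0$, and it takes the place of $\{1\}$ in the proof.

## VI. THE NUMBER OF ACTIONS, TUNING, AND THE EXACT CONSTANT

For strict automata more can be said, because their whole schedule of plays is fixed by the seed for as long as the leader does not change.

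**Lemma 5**

Play two actions $i$ and $j$ according to a fixed finite schedule, starting from one play each and ending with $N_i$ and $N_j$ plays. Then

$$\Pr\{d_i'>d_j'\text{ throughout}\}\ge E\big[(\bar X_i(N_i)-\bar X_j(N_j))^+\big].$$

If $d_i=\frac12$ and $d_j=\frac12+\varepsilon$ with $0\le\varepsilon\le\frac14$, the right side is at least $cN_j^{-1/2}e^{-CN_j\varepsilon^2}$.

**Proof:**

Read backwards in time, $d_i'-d_j'$ is a martingale bounded by 1. Start from the end of the schedule, on the event that the final value is positive. Stop at the first nonpositive value, or at the beginning of the schedule if there is none. The stopped value is at most the indicator that there is none. Optional stopping gives the first claim.

Put $n=N_j$, and let $W$ be the number of rewards in $n$ plays of $j$. By Jensen's inequality, the right side is at least $E[(n/2-W)^+]/n$. For a fair coin, the Paley–Zygmund and Chebyshev inequalities show that $\sqrt n/4\le n/2-W\le2\sqrt n$ with probability at least $1/16$. On this event the likelihood ratio of $\frac12+\varepsilon$ against $\frac12$ is

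$$(1-4\varepsilon^2)^{n/2}\Big(\frac{1-2\varepsilon}{1+2\varepsilon}\Big)^{n/2-W}\ge c\,e^{-Cn\varepsilon^2}.$$

The second claim follows. ●●●

Put $\Psi(\varepsilon,\delta)=\varepsilon^{-2}\log(1+\varepsilon^2/\delta^2)$, with $\Psi(0,\delta)=\delta^{-2}$.

**Theorem 4**

Let $0\le\varepsilon\le\frac14$ and $0<\delta\le\frac14$.

(a) A strict pursuit automaton that is δ-accurate down to ε satisfies $E_D[\tau]\ge c\,\lambda(D)\,r\,\Psi(\varepsilon,\delta)$ in every proper $D$.

(b) If $\varepsilon>0$, some strict pursuit automaton is δ-accurate down to ε and always has $\tau\le Cr\varepsilon^{-2}\log(1/\delta)$.

**Proof:**

(a) Let $b$ be the best action of $D$. Let $N_1(\omega),\ldots,N_r(\omega)$ be the final counts when every set in the record is $\{b\}$. Let Ω be the set of seeds for which the automaton then chooses $b$. Accuracy in the environment with $d_b=1$ and all other entries zero shows that these counts are almost surely finite and that $\Pr(\Omega)\ge1-\delta$. By independence of the seed and the tapes,

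$$E_D[\tau]\ge\lambda(D)\sum_iE[N_i].\tag{12}$$

Fix $j\ne b$. Consider the environment with $d_b=\frac12$, $d_j=\frac12+\varepsilon$ and all other entries zero. There the automaton chooses $b$ with probability at most δ. For $\varepsilon=0$ this follows by continuity, as in Lemma 3.

If the seed lies in Ω and $b$ stays ahead of $j$ along the corresponding schedule, then $b$ is chosen. Lemma 5 therefore gives

$$E\big[N_j^{-1/2}e^{-CN_j\varepsilon^2};\ \Omega\big]\le C\delta.$$

By Markov's inequality, $N_je^{2CN_j\varepsilon^2}\ge c\delta^{-2}$ with probability at least $1/4$. Since $xe^{2Cx}\le e^{(2C+1)x}-1$ for $x\ge0$, this implies $N_j\ge c\Psi(\varepsilon,\delta)$. Summing over $j\ne b$ in (12) proves (a).

(b) We use a version of the explore-first greedy procedure of Li, Fan and Hong [7]. Put $k_0=\lceil2\varepsilon^{-2}\log(2/\delta)\rceil$ and $n=\lceil3r/\varepsilon^2\rceil$. Play $k_0$ cycles. Then play the current leader a number of times drawn uniformly from $\{0,\ldots,n-1\}$, and choose the leader at that point. Break ties by index.

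Suppose $g(D)\ge\varepsilon$, and put $\theta=d_b-\varepsilon/2$. By (1), with probability at least $1-\delta/2$ we have $\bar X_b(k)>\theta$ for all $k\ge k_0$.

Imagine making all $n$ plays of the leader. On the event just described, each play of a wrong leader uses a different pair $(j,k)$ with $j\ne b$, $k\ge k_0$ and $\bar X_j(k)>\theta$. The expected number of such pairs is at most

$$r\sum_{k\ge k_0}e^{-k\varepsilon^2/2}\le n\delta/2.$$

The uniformly chosen instant therefore adds at most $\delta/2$ to the error probability. ●●●

For $\varepsilon=0$, the optimal time of a strict automaton in $(1,0,\ldots,0)$ thus has order $r/\delta^2$. Indeed, SDP takes $rm_0$ iterations there, and the parameters used for (8) give $m_0=O(\delta^{-2})$.

For $\varepsilon>0$, the order in part (b) is optimal in the worst case even among unrestricted algorithms [8]. But if $\delta\le\varepsilon^2$, then $\Psi(\varepsilon,\delta)\ge\varepsilon^{-2}\log(1/\delta)$. A strict automaton tuned for gap ε must then spend that same order of time in $(1,0,\ldots,0)$, the easiest environment of all.

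**Theorem 5**

Let $r=2$ and $\delta\to0$. Every δ-accurate strict pursuit automaton satisfies

$$E_D[\tau]\ge(1-o(1))\frac{\lambda(D)}{2\pi\delta^2}$$

in every proper $D$. With suitable parameters, SDP is δ-accurate and takes $(1+o(1))/(2\pi\delta^2)$ iterations in $D=(1,0)$.

**Proof:**

We use a consequence of the $L^1$ Berry–Esseen bound [2]. If $S$ is a sum of independent centered variables, each at most β in absolute value, then

$$\big|E[S^+]-\sqrt{\operatorname{Var}(S)/(2\pi)}\big|\le C\beta.\tag{13}$$

For fair coins, put $\gamma(N_1,N_2)=E[(\bar X_1(N_1)-\bar X_2(N_2))^+]$. Write $N=N_1+N_2$ and $n=\min(N_1,N_2)$. The difference of the averages has variance at least $\max(1/N,\,1/(4n))$. For each $\eta\in(0,1)$ there is therefore a constant $C_\eta$ such that

$$\gamma(N_1,N_2)\ge\frac{1-\eta}{\sqrt{2\pi(N+C_\eta)}}.$$

For large $n$ this follows from (13) with $\beta=1/n$. For bounded $n$ it follows from Lemma 5.

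The proof of Theorem 4(a) gives $E[\gamma(N_1,N_2);\Omega]\le\delta$ and $\Pr(\Omega)\ge1-\delta$. By Jensen's inequality,

$$E[N\mid\Omega]+C_\eta\ge\frac{(1-\eta)^2(1-\delta)^2}{2\pi\delta^2}.$$

With (12), this proves the lower bound.

For the upper bound, let $j$ be the worse action. Apply the equality in (3) with $L=1$, where $\operatorname{sign}S(1)=S(1)$. The probability that $j$ is the sole leader after each of the first $m$ cycles is then

$$\frac{E[(W_j-W_b)^+]}{m}\le\frac1{\sqrt{4\pi m}}+\frac Cm.$$

The inequality follows from (13), because $W_j-W_b$ has negative mean and variance at most $m/2$.

Take $m_0=\lceil(1+\eta)^2/(4\pi\delta^2)\rceil$. The error at $h=0$ is then at most $\delta/(1+\eta)+C\delta^2$, which is below δ for small δ. By Lemma 2, the parameters $m_1,m_2,\ldots$ can be chosen to keep the total error at most δ. In the environment $(1,0)$ we have $\tau=2m_0$. Finally, let η tend to zero slowly with δ. ●●●

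As an illustration, take the environment $(0.8,0.2)$, where the tuned automata of [12] converged in 22 iterations on average. Inequality (2) with $\theta=1/2$ gives $\lambda(D)\ge0.36$. At $\delta=0.001$, the leading term of the lower bound in Theorem 5 exceeds 57,000 iterations.

## VII. CONCLUSIONS

A pursuit automaton can be accurate in all proper Bernoulli environments at once, but it then needs mean time of order $\delta^{-2}$ in each of them. For a fixed number of actions and small δ, conditions (5) and (9) describe its possible worst-case speeds up to constants. No choice of step sizes or selection rule avoids this limit, and a single discrete step taken at the right time attains it.

The limit comes from deciding on the order of plain running averages. The lil'UCB algorithm [6] also acts only on which index is highest, but its indices are optimistic, and its dependence on δ is logarithmic.

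We have not determined the joint dependence on the number of actions and the gap. Theorems 1 and 3 differ by a factor $r(\log r)^2$. Theorem 4 shows that a factor $r$ is necessary for strict automata at gap one. Whether it must multiply the whole of $(\delta g)^{-2}$ at small gaps remains open.

## REFERENCES

[1] Agache, M., and Oommen, B.J., "Generalized Pursuit Learning Schemes: New Families of Continuous and Discretized Learning Automata", *IEEE Trans. Syst. Man Cybern. B*, Vol. 32, 2002, pp. 738–749.

[2] Chen, L.H.Y., Goldstein, L., and Shao, Q.-M., *Normal Approximation by Stein's Method*, Springer, 2011.

[3] Farrell, R.H., "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests", *Ann. Math. Statist.*, Vol. 35, 1964, pp. 36–72.

[4] Garivier, A., and Kaufmann, E., "Optimal Best Arm Identification with Fixed Confidence", *Proc. Conference on Learning Theory*, 2016.

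[5] Ge, H., "A Parameter-Free Learning Automaton Scheme", arXiv:1711.10111, 2017.

[6] Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S., "lil'UCB: An Optimal Exploration Algorithm for Multi-Armed Bandits", *Proc. Conference on Learning Theory*, 2014.

[7] Li, Z., Fan, W., and Hong, L.J., "The (Surprising) Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection", *Management Science*, 2025.

[8] Mannor, S., and Tsitsiklis, J.N., "The Sample Complexity of Exploration in the Multi-Armed Bandit Problem", *J. Mach. Learn. Res.*, Vol. 5, 2004, pp. 623–648.

[9] Maran, D., Bacchiocchi, F., Stradi, F.E., Castiglioni, M., Gatti, N., and Restelli, M., "Bandits with Ranking Feedback", *Advances in Neural Information Processing Systems*, Vol. 37, 2024.

[10] Martin, R., and Tilak, O., "On ε-Optimality of the Pursuit Learning Algorithm", *J. Appl. Probab.*, Vol. 49, 2012, pp. 795–805.

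[11] Oommen, B.J., and Agache, M., "Continuous and Discretized Pursuit Learning Schemes: Various Algorithms and Their Comparison", *IEEE Trans. Syst. Man Cybern. B*, Vol. 31, 2001, pp. 277–287.

[12] Oommen, B.J., and Lanctôt, J.K., *Discretized Pursuit Linear Reward-Inaction Learning Automata*, Technical Report 157, School of Computer Science, Carleton University, April 1989.

[13] Rajaraman, K., and Sastry, P.S., "Finite Time Analysis of the Pursuit Algorithm for Learning Automata", *IEEE Trans. Syst. Man Cybern. B*, Vol. 26, 1996, pp. 590–598.

[14] Robbins, H., and Siegmund, D., "Sequential Tests Involving Two Populations", *J. Amer. Statist. Assoc.*, Vol. 69, 1974, pp. 132–139.

[15] Takács, L., *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, 1967.

[16] Thathachar, M.A.L., and Sastry, P.S., "Estimator Algorithms for Learning Automata", *Proc. Platinum Jubilee Conference on Systems and Signal Processing*, Bangalore, 1986.

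[17] Vatutin, V.A., and Mikhailov, V.G., "Limit Theorems for the Number of Empty Cells in an Equiprobable Scheme for Group Allocation of Particles", *Theory Probab. Appl.*, Vol. 27, 1982, pp. 734–743.

[18] Zhang, X., Oommen, B.J., Granmo, O.-C., and Jiao, L., "A Formal Proof of the ε-Optimality of Discretized Pursuit Algorithms", *Applied Intelligence*, Vol. 44, 2016, pp. 282–294.
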